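# The Price of Positive Semi-Definiteness in Differentially Private Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic form defines a Mahalanobis distance only if its matrix is positive semi-definite (PSD). We ask what this requirement costs under differential privacy. For the hinge loss and comparators in the PSD Schatten-$p$ unit ball, we show that the dimension-free minimax excess risk of $(\epsilon,\delta)$-private learners with PSD output is, up to logarithmic factors,
$$(n\epsilon)^{-\gamma(p)},\qquad \gamma(p)=\min\Big\{\frac12,\ \frac29+\frac4{9p},\ \frac1p\Big\}.$$
If either privacy or the PSD requirement is dropped, the exponent is $\min\{1/2,1/p\}$. Positive semi-definiteness therefore has a polynomial price exactly when $8/5<p<5/2$. In particular, the optimal rate is $(n\epsilon)^{-1/2}$ for the nuclear norm and $(n\epsilon)^{-4/9}$ for the Frobenius norm. The upper bound is attained by a polynomial-time algorithm that releases the metric one spectral scale at a time. The lower bound holds for PSD outputs of arbitrary norm and rank.

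## 1 Introduction

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be labelled examples drawn independently from an unknown distribution $P$. Metric learning seeks a matrix $w$ for which $h_w(x-x')=(x-x')^\top w(x-x')$ is small within classes and large across them. A standard criterion is the hinge loss
$$\ell(w,z,z')=\big(1+\tau(y,y')h_w(x-x')\big)_+,\tag{1}$$
where $\tau(y,y')=1$ if $y=y'$ and $-1$ otherwise. The condition $w\succeq0$ is what makes $\sqrt{h_w}$ a (pseudo-)distance and supplies the embedding $x\mapsto w^{1/2}x$.

Yang et al. (2021a) studied (1) as an application of their stability analysis of pairwise SGD. They obtained differential privacy (DP) by adding Gaussian noise to the output and projecting onto the parameter domain. They also compared nuclear-norm and Frobenius-norm constraints through Rademacher bounds, addressing a question of Cao et al. (2016). Their utility bound carries a factor $\sqrt d$. Later private pairwise algorithms attain the optimal rate for general convex losses (Xue et al., 2021; Yang et al., 2021b; Wang et al., 2022). For $d\times d$ matrices of bounded Frobenius norm, that rate is $\tilde{\mathcal O}(1/\sqrt n+d/(n\epsilon))$, which is vacuous once $d\ge n\epsilon$.

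On the other hand, (1) depends on $w$ through one linear functional. For such losses, dimension-free rates are available if the output may leave the norm ball (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022). Indeed, entrywise Gaussian noise of size $\sigma$ changes a fixed value $h_w(v)$ by only $\mathcal O(\sigma)$. The noisy matrix is indefinite, however, and removing its negative eigenvalues can change $h_w(v)$ by order $\sigma\sqrt d$. A large norm does not prevent a matrix from being used as a metric, but a negative eigenvalue does. This raises the following question.

*Can a metric be learned privately at a dimension-free rate, and is this harder than learning a quadratic form?*

Our contributions are as follows.

- We give a private algorithm with PSD output and excess risk $\tilde{\mathcal O}((n\epsilon)^{-\gamma(p)})$ in every dimension. To our knowledge, it is the first such guarantee that is uniform over dimensions and distributions.
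- We prove a matching lower bound for the loss (1) with i.i.d. examples and two classes. The key step shows that any accurate PSD matrix, unlike an indefinite one, yields bounded estimates of many high-dimensional means.
- We deduce that the nuclear and Frobenius norms have different minimax exponents when privacy and positive semi-definiteness are both required. They have the same exponent if either requirement is dropped.

**Other Related Work.** We use the stability of regularized risk minimization (Bousquet and Elisseeff, 2002), its pairwise form (Agarwal and Niyogi, 2009; Jin et al., 2009), and output perturbation (Chaudhuri et al., 2011). Running private phases on disjoint batches follows Feldman et al. (2020). Random sketches have been combined with privacy by Blocki et al. (2012), Hardt and Roth (2012), Kenthapadi et al. (2013) and Arora et al. (2022). Sheffet (2019) gave private PSD estimates of second-moment matrices. Li et al. (2020) studied metric learning under a different, pairwise notion of privacy.

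Our lower bound ends with the fingerprinting method of Bun et al. (2014) and Dwork et al. (2015). The closest minimax result is the rate $\tilde\Theta((n\epsilon)^{-1/2})$ of Arora et al. (2022) for high-dimensional Lipschitz generalized linear models with unrestricted output. We show that this rate becomes unattainable when the output is restricted to the PSD cone.

## 2 Main Results

Write $\|\cdot\|_{S_p}$ for the Schatten-$p$ norm, $\|\cdot\|_F=\|\cdot\|_{S_2}$, and $\|\cdot\|$ for the Euclidean or operator norm. Scalar functions act on symmetric matrices through their eigenvalues. Let $R(w)=\mathbb E\,\ell(w,z,z')$, and let $R_S(w)$ be the average loss over ordered pairs of distinct indices in $S$. Since $\|x-x'\|\le2$,
$$|\ell(w,z,z')-\ell(w',z,z')|\le|h_{w-w'}(x-x')|\le4\|w-w'\|.\tag{2}$$
For $1\le p<\infty$, the comparator class and the excess risk of an algorithm $\mathcal A$ are
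$$\mathcal W_p=\{w\succeq0:\|w\|_{S_p}\le1\},\qquad \epsilon_{\rm risk}(\mathcal A)=\mathbb E\,R(\mathcal A(S))-\min_{w\in\mathcal W_p}R(w).$$

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ that differ in one example.

We assume throughout that $n\ge2$, $1/n\le\epsilon\le1$ and $0<\delta\le1/n$. The letters $c,C$ denote positive absolute constants. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\ln n$ and $\ln(1/\delta)$, and nothing that depends on $d$. Put $\gamma_0(p)=\min\{1/2,1/p\}$.

We compare three versions of the minimax risk $\sup_d\inf_{\mathcal A}\sup_P\epsilon_{\rm risk}(\mathcal A)$:

- $\mathfrak M_p^{\rm psd}$, over $(\epsilon,\delta)$-DP algorithms with PSD output;
- $\mathfrak M_p^{\rm sym}$, over $(\epsilon,\delta)$-DP algorithms with symmetric output;
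- $\mathfrak M_p^{\rm np}$, over all algorithms with PSD output, private or not.

No norm bound is imposed on the output. This is necessary: private algorithms with output in $\mathcal W_p$ have constant excess risk in high dimension (Appendix A.2).

### 2.1 A Dimension-Free Private Algorithm

Algorithm 1 builds its output as a sum of terms $U^\top U$ and places the noise in the factors $U$. The part of the metric that has not yet been released is represented by a list of scales. Scale $\lambda$ stands for the compact convex set
$$\mathcal K_\lambda=\{w:0\preceq w\preceq\lambda I,\ \operatorname{tr}w\le\lambda^{1-p}\},$$
on which $\|w\|_F^2\le\lambda^{2-p}$. The global parameters are
$$J=\lceil\log_2n\rceil,\quad n_0=\lfloor n/J^2\rfloor,\quad L=\ln(4/\delta),\quad N=\frac{n_0\epsilon}{JL},\quad\alpha=N^{-\gamma(p)}.$$
With $C_0\ge2$ a sufficiently large absolute constant, the parameters at scale $\lambda$ are
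$$\mu=\alpha\lambda^{p-2},\quad m_0=\min\Big\{\lambda^{-p},\frac{\lambda^2}{\alpha^2}\Big\},\quad m=\lceil C_0Lm_0\rceil,\quad\Delta=\frac{8\sqrt J}{\mu n_0},\quad\sigma=\frac{2\Delta\sqrt{2L}}{\epsilon}.\tag{3}$$

> **Algorithm 1** Private Metric Learning by Spectral Peeling
>
> **Input:** dataset $S$ and parameters $p,\epsilon,\delta$. If $N<1$, output $0$.
>
> Set $V=0$, and let $\Lambda$ list the numbers $2^{-j}>\alpha$ with $j\ge1$.
>
> **While** $\Lambda=(\lambda_1,\dots,\lambda_q)$ is nonempty:
>
> 1. Reorder $\Lambda$ so that $\lambda:=\lambda_1$ maximizes $\lambda_j^{2-p}$, and set the parameters (3).
> 2. Take the next unused batch $S_0$ of $n_0$ examples and compute
> $$(\hat w_1,\dots,\hat w_q)=\arg\min_{w_j\in\mathcal K_{\lambda_j}}\ R_{S_0}\Big(V+\sum_jw_j\Big)+\mu\sum_j\|w_j\|_F^2.$$
> 3. Draw independent $\Phi,\Gamma\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,1/m)$ and $\mathcal N(0,1)$ entries, respectively.
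> 4. Set $U=(\Phi\hat w_1+\sigma\Gamma)/\sqrt{2\lambda}$ and $V\leftarrow V+U^\top U$.
> 5. Replace $\lambda_1$ by $3\lambda/4$, and delete it if it is at most $\alpha$.
>
> **Output:** $V$.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP and has PSD output. For every $d$, every $p\in[1,\infty)$ and every $P$,*
$$\epsilon_{\rm risk}\le C\ln^3(n)\Big(\frac{\ln^3(n)\ln(1/\delta)}{n\epsilon}\Big)^{\gamma(p)}.$$

Theorem 1 is proved in Section 3.1. The proof applies to any loss that is convex and $1$-Lipschitz in $h_w(x-x')$.

The number of rows $m$ governs the rate. Squaring a noisy factor creates a bias of order $\sigma^2m/\lambda$, so $m$ should be small. The sketch is adequate in either of two situations. With about $\lambda^2/\alpha^2$ rows, it reproduces each squared distance to accuracy $\alpha$. With about $\lambda^{-p}$ rows, its error can be absorbed into a PSD remainder at a smaller scale, which later rounds learn. The two options coincide at $\lambda=\alpha^{2/(p+2)}$, and this scale produces the middle term of $\gamma(p)$.

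### 2.2 Lower Bounds and Minimax Rates

The next theorem shows that no algorithm avoids the middle term.

**Theorem 2.** *Let $p\in[1,\infty)$ and $d\ge C(n\epsilon)^{2/3}$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal A$ with PSD output, there is a distribution on $\mathcal X\times\{\pm1\}$ such that*
$$\epsilon_{\rm risk}(\mathcal A)\ge c\,(n\epsilon)^{-\frac29-\frac4{9p}}.$$

Theorem 2 is proved in Section 3.2. For comparison, we record the rates when one of the two requirements is absent. They are the pairwise analogues of known rates for linear prediction, and are proved in Appendix A.1.

**Theorem 3.** *For $p\in[1,\infty)$, we have $\mathfrak M_p^{\rm np}=\Theta(n^{-\gamma_0(p)})$ and*
$$c\,(n\epsilon)^{-\gamma_0(p)}\le\mathfrak M_p^{\rm sym}\le C\big(\sqrt{\ln(1/\delta)}/(n\epsilon)\big)^{\gamma_0(p)}.$$

Since $\mathfrak M_p^{\rm psd}\ge\mathfrak M_p^{\rm sym}$, the three theorems together give
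$$\mathfrak M_p^{\rm psd}=\tilde\Theta\big((n\epsilon)^{-\gamma(p)}\big),\qquad 
\gamma(p)=\begin{cases}1/2,&1\le p\le8/5,\\ 2/9+4/(9p),&8/5\le p\le5/2,\\ 1/p,&p\ge5/2.\end{cases}\tag{4}$$

## 3 Main Proofs for Theorems 1 and 2

### 3.1 Proof of Theorem 1

If $N<1$, then $n\epsilon\le2J^3L$, and the output $0$ satisfies the bound by (2). So assume $N\ge1$. Then $n_0\ge2$, $n\epsilon/(2J^3L)\le N\le n$ and $n^{-1/2}\le\alpha\le1$. We use two published results.

**Lemma 1** (Gaussian mechanism; Dwork and Roth, 2014). *Let $\epsilon\le1$, $\|a-a'\|\le\Delta_0$ and $\sigma\ge\Delta_0\sqrt{2\ln(1.25/\delta_0)}/\epsilon$. Then $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ satisfy the inequality of Definition 1 with parameters $(\epsilon,\delta_0)$.*

**Lemma 2** (Koltchinskii and Lounici, 2017). *Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|\le\lambda$ and $\operatorname{tr}\Sigma\le\lambda m_0$. If $t\ge1$ and $m\ge m_0+t$, then $\|\hat\Sigma-\Sigma\|\le C\lambda\sqrt{(m_0+t)/m}$ with probability at least $1-e^{-t}$.*

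The following stability bound is standard. We include its proof to fix the constants.

**Lemma 3.** *Consider a convex, $G$-Lipschitz pairwise loss on a compact convex subset $\mathcal K$ of a Euclidean space with norm $\|\cdot\|_2$. Let $\hat w_S$ minimize $R_S(w)+\mu\|w\|_2^2$ over $\mathcal K$, where $|S|=n_0\ge2$. For neighboring $S,S'$ we have $\|\hat w_S-\hat w_{S'}\|_2\le2G/(\mu n_0)$. Moreover,*
$$\mathbb E\,R(\hat w_S)\le\min_{w\in\mathcal K}\{R(w)+\mu\|w\|_2^2\}+\frac{4G^2}{\mu n_0}.$$

*Proof.* One example occurs in a fraction $2/n_0$ of the pairs, so $R_S-R_{S'}$ is $4G/n_0$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives
$$2\mu\|\hat w_S-\hat w_{S'}\|_2^2\le(4G/n_0)\|\hat w_S-\hat w_{S'}\|_2.$$
Replacing $z_1,z_2$ in the training set by independent copies therefore changes $\ell(\hat w_S,z_1,z_2)$ by at most $4G^2/(\mu n_0)$. This bounds $\mathbb E[R(\hat w_S)-R_S(\hat w_S)]$. Optimality of $\hat w_S$ finishes the proof. ∎

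The next lemma is the main step. Up to a small error in each squared distance, a matrix at scale $\lambda$ equals the released term plus a matrix at scale $3\lambda/4$. The remainder appears only in the analysis, so it need not be private.

**Lemma 4** (Peeling). *Let $\alpha<\lambda\le1$ and $w\in\mathcal K_\lambda$, and let $U=(\Phi w+\sigma\Gamma)/\sqrt{2\lambda}$ as in Algorithm 1. There is $w^-\in\mathcal K_{3\lambda/4}$, depending only on $w$ and $\Phi$, such that for every fixed $v$ with $\|v\|\le2$,*
$$\mathbb E\,|h_{U^\top U+w^--w}(v)|\le C\big(\alpha+\sigma+\sigma^2m/\lambda\big).$$

*Proof.* Put $Q=w\Phi^\top\Phi w/(2\lambda)$. Since $\|wv\|\le2\lambda$,
$$\mathbb E|h_{U^\top U-Q}(v)|\le\frac{2\sigma\,\mathbb E|\langle\Phi wv,\Gamma v\rangle|+\sigma^2\,\mathbb E\|\Gamma v\|^2}{2\lambda}\le4\sigma+\frac{2\sigma^2m}{\lambda}.$$
It remains to choose $w^-$ with $\mathbb E|h_{Q+w^--w}(v)|\le C\alpha$. Note that
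$$h_Q(v)\sim\frac{\|wv\|^2}{2\lambda}\cdot\frac{\chi_m^2}{m},\qquad\frac{\|wv\|^2}{2\lambda}\le2\lambda.\tag{5}$$
Because $p\ge1$, we have $\lambda^{1-p}\le(3\lambda/4)^{1-p}$. Thus $w^-\in\mathcal K_{3\lambda/4}$ whenever $0\preceq w^-\preceq w$ and $\|w^-\|\le3\lambda/4$.

*Case 1: $m_0=\lambda^2/\alpha^2$.* Take $w^-=w-w^2/(2\lambda)$. Then $0\preceq w^-\preceq w$ and $\|w^-\|\le\lambda/2$. Since $Q+w^--w=Q-\mathbb EQ$, (5) bounds the error by $2\lambda\sqrt{2/m}\le3\alpha$.

*Case 2: $m_0=\lambda^{-p}$.* Now $\operatorname{tr}w\le\lambda m_0$. Apply Lemma 2 to $\hat\Sigma=w^{1/2}\Phi^\top\Phi w^{1/2}$ with $t=L$. For $C_0$ large enough, $\|\hat\Sigma-w\|\le\lambda/2$ with probability at least $1-\delta$. On this event take
$$w^-=w-Q=w^{1/2}\Big(I-\frac{\hat\Sigma}{2\lambda}\Big)w^{1/2}.$$
The error is then zero, and $w^-\preceq w$. From $w-(\lambda/2)I\preceq\hat\Sigma\preceq(3\lambda/2)I$ we get
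$$0\preceq w^-\preceq\frac54w-\frac{w^2}{2\lambda}\preceq\frac{3\lambda}4I.$$
Off this event take $w^-=0$. By (5) and the Cauchy–Schwarz inequality, the resulting contribution to the error is at most $C\lambda\sqrt\delta\le Cn^{-1/2}\le C\alpha$. ∎

**Lemma 5.** *For $\alpha<\lambda\le1$, the parameters (3) satisfy $1/(\mu N)\le\alpha$ and $\sigma+\sigma^2m/\lambda\le C\alpha$.*

*Proof.* The three terms in the definition of $\gamma(p)$ give
$$N\ge\alpha^{-2},\qquad N^2\ge\alpha^{-9p/(p+2)},\qquad N\ge\alpha^{-p}.$$
Hence $\lambda^{2-p}\le\max\{1,\alpha^{2-p}\}\le\alpha^2N$, which is the first claim. Next, $\sigma=16\sqrt2/(\mu N\sqrt{JL})\le C\alpha$. Since $m_0\ge1$, we also have $m\le CLm_0$, so
$$\frac{\sigma^2m}{\lambda}\le\frac{C}{\alpha^2N^2}\min\{\lambda^{3-3p},\ \lambda^{5-2p}\alpha^{-2}\}.$$
It suffices to bound the minimum by $\alpha^3N^2$.

If $p\ge5/2$, its second entry is at most $\alpha^{3-2p}\le\alpha^3N^2$. If $p<5/2$, the first entry is nonincreasing in $\lambda$ and the second is increasing. They agree at $\lambda=\alpha^{2/(p+2)}$, where their value is $\alpha^{3-9p/(p+2)}\le\alpha^3N^2$. ∎

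*Proof of Theorem 1.* The evolution of $\Lambda$ does not depend on the data. It starts with at most $\log_2(1/\alpha)\le J/2$ entries, and each is processed at most $\log_{4/3}(1/\alpha)\le2J$ times. So there are at most $J^2$ rounds, and the batches suffice. By (2), the loss in step 2 is $4\sqrt J$-Lipschitz in $(w_1,\dots,w_q)$.

*Privacy.* Consider neighboring datasets and the one round, if any, that uses the changed example. Condition on all earlier rounds. Lemma 3 shows that $D=\hat w_1-\hat w_1'$ satisfies $\|D\|_F\le\Delta$.

If $D\neq0$, then $m\|\Phi D\|_F^2/\|D\|_F^2$ is a convex combination of $\chi_m^2$ variables. Since $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$, Jensen's and Markov's inequalities give
$$\mathbb P[\|\Phi D\|_F>2\Delta]\le e^{-m}2^{m/2}\le\delta/2.$$
For every $\Phi$ outside this event, Lemma 1 gives the $(\epsilon,\delta/2)$ inequality for $U$. Averaging over $\Phi$ gives the $(\epsilon,\delta)$ inequality, as in the high-probability sensitivity argument of Yang et al. (2021a). Later rounds use only $V$ and unchanged examples, so they are post-processing.

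*Utility.* Define the best risk obtainable by completing the current output:
$$\Psi(V,\Lambda)=\min_{w_j\in\mathcal K_{\lambda_j}}R\Big(V+\sum_jw_j\Big).$$
At termination, $\Psi=R(V)$.

To bound the initial value, let $w_*$ minimize $R$ over $\mathcal W_p$ and put $w_j=\min\{(w_*-2^{-j})_+,2^{-j}\}$. This matrix has norm at most $2^{-j}$ and rank at most $2^{jp}$, so it lies in $\mathcal K_{2^{-j}}$. If the initial list has length $q$, then $\sum_{j\le q}w_j=(w_*-2^{-q})_+$ and $2^{-q}\le2\alpha$. By (2), initially $\Psi\le R(w_*)+8\alpha$.

Now fix a round and condition on the past. By the ordering in step 1, every feasible tuple has $\mu\sum_j\|w_j\|_F^2\le\mu J\lambda^{2-p}=J\alpha$. The batch is independent of $V$, so Lemmas 3 and 5 give
$$\mathbb E\,R\Big(V+\sum_j\hat w_j\Big)\le\Psi(V,\Lambda)+J\alpha+\frac{64J}{\mu n_0}\le\Psi(V,\Lambda)+(J+64)\alpha.$$
Apply Lemma 4 to $\hat w_1$. The tuple $(w^-,\hat w_2,\dots,\hat w_q)$ is feasible once $\lambda_1$ has been replaced by $3\lambda/4$. By (2) and Lemmas 4 and 5,
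$$\mathbb E\,R\Big(V+U^\top U+w^-+\sum_{j\ge2}\hat w_j\Big)\le\mathbb E\,R\Big(V+\sum_j\hat w_j\Big)+C\alpha.$$
If the scale is deleted, dropping $w^-$ costs at most $4\alpha$ more.

Each round therefore increases $\mathbb E\Psi$ by at most $CJ\alpha$. The excess risk is at most $CJ^3\alpha$, which is the stated bound. ∎

### 3.2 Proof of Theorem 2

The substitution $(x,w)\mapsto(x/\sqrt2,2w)$ preserves the loss. In all lower bounds we may therefore use points of norm at most $\sqrt2$ and comparators with $\|w\|_{S_p}\le1/2$.

The risk involves all pairs of examples, so we cannot prescribe the distribution of differences directly. Our first lemma removes this obstacle.

Fix a unit vector $e_0$. Let $(u,t)$ and $\zeta$ be random, with $u,\zeta\perp e_0$, $\|u\|\le1$, $t\in[0,1/4]$ and $\|\zeta\|\le\sqrt2$. Put $s=2\sqrt{1-t}-1\in[0,1]$. With independent uniform signs $\xi,\xi'$, let $P$ be the following mixture.

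| Component | Probability | $y$ | $x$ |
|---|---|---|---|
| 1 | $1/32$ | $+1$ | $\xi e_0$ |
| 2 | $8/32$ | $-1$ | $\xi e_0$ |
| 3 | $1/32$ | $-1$ | $\xi se_0+\xi'u$ |
| 4 | $1/32$ | $+1$ | $\xi\zeta$ |
| 5 | $113/256$ | $+1$ | $0$ |
| 6 | $55/256$ | $-1$ | $0$ |

Define $\mathcal D(w)=\mathbb E|h_w(u)-t|+\mathbb Eh_w(\zeta)$. Call $w'$ *admissible* if $w'\succeq0$, $w'e_0=0$, $\|w'\|_{S_p}\le1/8$ and $h_{w'}(u)=t$ almost surely.

**Lemma 6.** *Let $c_0=2^{-11}$. There is $R_0\in[0,1]$, depending only on the law of $t$, such that $R(w)\ge R_0+c_0\mathcal D(w)$ for all symmetric $w$. If $w'$ is admissible, then $e_0e_0^\top/4+w'$ is a comparator with risk exactly $R_0+c_0\mathcal D(w')$.*

*Proof.* Writing $h=h_w(x-x')$, we have
$$\ell(w,z,z')\ge1+yy'h+\mathbb I_{[y\ne y']}(h-1)_+,\tag{6}$$
with equality if $h\ge0$. Put $\omega=4h_w(e_0)$. Since $\mathbb E[yx]=0$ and $\mathbb Ey=1/128$,
$$\mathbb E[yy'h]=2\,\mathbb E[y]\,\mathbb E[yh_w(x)]=c_0\Big(-\frac{7+\mathbb Es^2}{4}\,\omega-\mathbb Eh_w(u)+\mathbb Eh_w(\zeta)\Big).$$

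In the last term of (6), keep only the pairs from components $\{1,2\}$ or $\{1,3\}$ that have opposite signs $\xi$. These have probabilities $16c_0$ and $2c_0$. Using $(1+s)^2=4(1-t)$ and Jensen's inequality in $\xi'$, their contribution is at least
$$16c_0(\omega-1)_++2c_0\,\mathbb EY_+,\qquad Y=(1-t)\omega+h_w(u)-1.$$
Substitute $2Y_+=|Y|+Y$ and put $\beta=(3-\mathbb Es)/2\in[1,3/2]$. The terms $\mathbb Eh_w(u)$ cancel. With $R_0=1-c_0(1+\beta)$, we obtain
$$R(w)\ge R_0+c_0\big(16(\omega-1)_+-\beta(\omega-1)+\mathbb E|Y|+\mathbb Eh_w(\zeta)\big).$$
The first two terms in the bracket sum to at least $|\omega-1|$. Also $Y=h_w(u)-t+(1-t)(\omega-1)$, so $|\omega-1|+|Y|\ge|h_w(u)-t|$. This proves the inequality.

For $w=e_0e_0^\top/4+w'$, we have $w\succeq0$, $\|w\|_{S_p}\le3/8$, $\omega=1$ and $Y=0$. Every step above is then an equality, provided $h\le1$ on all pairs with different labels. If the positive example is from component 1, this follows from $\omega=1$ and $(1+s)^2/4+t=1$. Otherwise, $h\le1/4+(1+\sqrt2)^2/8<1$. ∎

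We also need a version of the fingerprinting lemma of Dwork et al. (2015). Let $\Theta$ be uniform on $[-1,1]^{r\times k}$, with rows $\theta_i$. Write $X\sim\theta_i$ if $X\in\{\pm1\}^k$ has independent coordinates and mean $\theta_i$.

**Lemma 7.** *Given $\Theta$, generate $n$ independent records as follows. Record $j$ has a type $I_j\in\{0,\dots,r\}$, independent of $\Theta$, with $\mathbb P[I_j\ne0]=\pi$. If $I_j=i\ne0$, the record is a fixed randomized function of $(i,X_j)$, where $X_j\sim\theta_i$. Otherwise its law does not depend on $\Theta$. Then every $(\epsilon,\delta)$-DP estimator $F\in[-1,1]^{r\times k}$ satisfies*
$$\mathbb E\langle F,\Theta\rangle\le n\pi\big(\epsilon\sqrt k+2k\delta\big).$$

*Proof.* Let $T_j=\langle F_{I_j},X_j-\theta_{I_j}\rangle$ if $I_j\ne0$, and $T_j=0$ otherwise. Condition on the types and on all entries of $\Theta$ except $\theta=\theta_{il}$. Let $g(\theta)$ be the conditional mean of $F_{il}$, which is a polynomial in $\theta$. Differentiating the likelihood gives
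$$(1-\theta^2)g'(\theta)=\mathbb E\Big[F_{il}\sum_{j:I_j=i}(X_{jl}-\theta)\ \Big|\ \theta\Big].$$
Integration by parts gives $\int_{-1}^1(1-\theta^2)g'=2\int_{-1}^1\theta g$. Summing over $i,l$ yields $\sum_j\mathbb ET_j=2\,\mathbb E\langle F,\Theta\rangle$.

Now condition only on $I_j=i\ne0$. Define $T_j'$ like $T_j$, but compute $F$ after replacing record $j$ by a fixed record. Then $\mathbb ET_j'=0$ and $\mathbb E(T_j')^2\le k$, so $\mathbb E(T_j')_+=\mathbb E(T_j')_-\le\sqrt k/2$. Both scores are bounded by $2k$ in absolute value. Integrating the privacy inequality over tail events gives
$$\mathbb E(T_j)_+\le e^\epsilon\,\mathbb E(T_j')_++2k\delta,\qquad\mathbb E(T_j)_-\ge e^{-\epsilon}\,\mathbb E(T_j')_--2k\delta.$$
Hence $\mathbb E[T_j\mid I_j=i]\le2\epsilon\sqrt k+4k\delta$. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 2.* Let $r$ be the smallest perfect square with $r\ge\max\{4,(n\epsilon)^{4/9}\}$, so that $r\le4(n\epsilon)^{4/9}$. Put
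$$k=300r^{3/2},\qquad\lambda=r^{-1/p}/5000,\qquad a=\lambda/\sqrt r.$$
By the assumption on $d$, the space $e_0^\perp$ contains $\mathbb R^r\oplus\mathbb R^k$. Given $\Theta$, apply Lemma 6 with $u$ uniform on the unit sphere of $\mathbb R^r$, with $t=\lambda$, and with
$$\zeta=\begin{cases}(0,X/\sqrt k),\ \ X\text{ uniform on }\{\pm1\}^k,&\text{with probability }1/2,\\(e_i,-X/\sqrt k),\ \ i\text{ uniform on }[r],\ X\sim\theta_i,&\text{with probability }1/(2\sqrt r),\\0,&\text{otherwise.}\end{cases}$$
Let $A$ and $B$ be the diagonal blocks of $w$ on $\mathbb R^r$ and $\mathbb R^k$. Let $H$ be the mean of $h_w(\zeta)$ conditional on the second case. Then
$$\mathcal D(w)=\mathbb E|u^\top(A-\lambda I)u|+\frac{\operatorname{tr}B}{2k}+\frac{H}{2\sqrt r}.\tag{7}$$
For PSD $w$, all three terms are nonnegative. They ask the embedding to keep the vectors $e_i$ nearly orthogonal, to shrink typical directions of $\mathbb R^k$, and to map each $X/\sqrt k$ with $X\sim\theta_i$ close to the image of $e_i$.

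*Step 1: a good comparator exists.* Let $M=[\,I_r,\ 3\Theta/\sqrt k\,]$ and $w'=\lambda M^\top M$, extended by zero. Then $h_{w'}(u)=\lambda$. Hoeffding's inequality on $1/4$-nets of the two unit spheres gives
$$\mathbb P[\|\Theta\|>8\sqrt k]\le9^{r+k}e^{-8k}\le e^{-3k}.$$
Outside this event, $\|w'\|_{S_p}\le577\lambda r^{1/p}\le1/8$, so $w'$ is admissible.

Over the randomness of $\Theta$ and $X\sim\theta_i$, each coordinate of $e_i-3\Theta X/k$ has mean zero and variance at most $3/k$. For $w'$ we therefore have $\mathbb EH\le3\lambda r/k$. We also have $\mathbb E\operatorname{tr}B=3\lambda r$. Thus $\mathbb E\mathcal D(w')\le3\lambda r/k=a/100$.

On the exceptional event we use the comparator $0$, whose risk is $1$. Since $e^{-3k}\le c_0a/100$, the best comparator risk, averaged over $\Theta$, is at most
$$R_0+c_0a/50.\tag{8}$$

*Step 2: a good PSD matrix reveals $\Theta$.* Let $w\succeq0$ and $\mathcal E=\mathcal D(w)/a$.

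For a standard Gaussian vector $g\in\mathbb R^r$, the polynomial $f=g^\top(A-\lambda I)g$ satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$, by Gaussian hypercontractivity in degree two (Janson, 1997). Hölder's inequality then gives
$$\mathbb E|f|\ge\|f\|_{L^2}/9\ge\sqrt2\,\|A-\lambda I\|_F/9.$$
Moreover, $\mathbb E|f|=r\,\mathbb E|u^\top(A-\lambda I)u|$. Hence (7) implies
$$\|A-\lambda I\|_F\le7\lambda\sqrt r\,\mathcal E,\qquad\operatorname{tr}B\le600\lambda r\,\mathcal E,\qquad H\le2\lambda\,\mathcal E.\tag{9}$$

Let $W_1,W_2$ be the column blocks of $w^{1/2}$ corresponding to $\mathbb R^r$ and $\mathbb R^k$. The partial isometry $O=W_1(A^{1/2})^\dagger$ satisfies $O^\top W_1=A^{1/2}$. Define
$$Z=O^\top W_2/\sqrt\lambda\in\mathbb R^{r\times k}.$$
This is a function of $w$ alone, and $\|Z\|_F^2\le\operatorname{tr}B/\lambda$. For $v\in\mathbb R^k$,
$$\|A^{1/2}e_i-\sqrt\lambda Zv\|=\|O^\top(W_1e_i-W_2v)\|\le h_w((e_i,-v))^{1/2}.$$
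Consequently,
$$1-e_i^\top Zv\le\|e_i-Zv\|\le\lambda^{-1/2}\Big(\|(A^{1/2}-\sqrt\lambda I)e_i\|+h_w((e_i,-v))^{1/2}\Big).$$
Average this over $i$ and over $v=X/\sqrt k$ with $X\sim\theta_i$. Using (9) and $\|A^{1/2}-\sqrt\lambda I\|_F\le\|A-\lambda I\|_F/\sqrt\lambda$, we obtain
$$\frac{\langle Z,\Theta\rangle}{r\sqrt k}\ge1-7\mathcal E-\sqrt{2\mathcal E},\qquad\|Z\|_F^2\le600r\,\mathcal E.\tag{10}$$

*Step 3: privacy prevents this.* Let $w=\mathcal A(S)$ and suppose that $\mathbb E\mathcal E\le1/32$. By (10), $\mathbb E\langle Z,\Theta\rangle\ge r\sqrt k/2$ and $\mathbb E\|Z\|_F^2\le20r$.

Let $F$ be $\sqrt kZ/20$ with its entries clipped to $[-1,1]$. Clipping moves a real number $y$ by at most $y^2/4$, so
$$\mathbb E\langle F,\Theta\rangle\ge\frac{rk}{40}-\frac{20rk}{1600}=\frac{rk}{80}.$$
The estimator $F$ is private by post-processing. Lemma 7, with $\pi=1/(64\sqrt r)$ and $\delta\le1/n$, gives
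$$\frac{rk}{80}\le\frac{n\epsilon\sqrt k}{64\sqrt r}+\frac{k}{32\sqrt r}.$$
The last term is at most $rk/256$ because $r\ge4$. It follows that $n\epsilon\ge r^{3/2}\sqrt k/2>r^{9/4}$, contradicting the choice of $r$.

Therefore $\mathbb E\mathcal E>1/32$. By Lemma 6 and (8), the excess risk averaged over $\Theta$ is at least
$$c_0a\Big(\frac1{32}-\frac1{50}\Big)\ge c\,r^{-\frac12-\frac1p}.$$
Some $\Theta$ attains at least this average. Since $r\le4(n\epsilon)^{4/9}$, the theorem follows. ∎

## 4 Applications

We specialize the results to the two norms compared by Cao et al. (2016) and Yang et al. (2021a).

**Corollary 1.** *For metric learning with the loss (1), the dimension-free minimax excess risks are as follows.*

| Requirement on the learner | Nuclear norm | Frobenius norm |
|---|---|---|
| PSD output | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Privacy | $\tilde\Theta((n\epsilon)^{-1/2})$ | $\tilde\Theta((n\epsilon)^{-1/2})$ |
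| Privacy and PSD output | $\tilde\Theta((n\epsilon)^{-1/2})$ | $\tilde\Theta((n\epsilon)^{-4/9})$ |

Up to logarithms, excess risk $\alpha$ against Frobenius-bounded metrics takes $\alpha^{-2}/\epsilon$ examples for a private quadratic form, but $\alpha^{-9/4}/\epsilon$ examples for a private metric. In particular, no post-processing can turn a rate-optimal private quadratic form into a metric while keeping its rate.

**Remark 1** (Embedding dimension). At every scale, $m_0\le\alpha^{-2p/(p+2)}\le N^{4/9}$. Stacking the released factors $U$ therefore represents the output of Algorithm 1 as a linear embedding into $\tilde{\mathcal O}((n\epsilon)^{4/9})$ dimensions, for every $p$ and $d$.

**Remark 2** (Computation). Step 2 need not be solved exactly. A deterministic solver that returns a feasible point within distance $\Delta$ of the minimizer has sensitivity at most $3\Delta$. It adds at most $4\sqrt J\Delta\le32\alpha$ to the risk in that round. Theorem 1 therefore remains valid after tripling $\sigma$. Since $1/n\le\mu\le1$, projected subgradient descent reaches this accuracy in polynomially many steps. Each projection onto $\mathcal K_\lambda$ reduces to one eigendecomposition and a projection of the eigenvalues.

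## 5 Conclusions

We determined, up to logarithmic factors, the dimension-free minimax rate of private metric learning for every Schatten-$p$ comparator class with $1\le p<\infty$. Requiring the output to be a metric changes the exponent exactly when $8/5<p<5/2$. This range contains the Frobenius norm and excludes the nuclear norm.

Our lower bound uses dimension of order $(n\epsilon)^{2/3}$, and we have not determined the exact dependence on smaller $d$. It also uses the kink of the hinge loss, so smooth losses may have different exponents. We have not optimized the logarithmic factors in Theorem 1.

## A Supplementary

### A.1 Proof of Theorem 3

*Upper bounds.* We follow the output perturbation argument of Jain and Thakurta (2014) and Arora et al. (2022). Let $\bar p=\max\{2,p\}$ and $\nu\in(0,1]$. For $w_*\in\mathcal W_p$, the matrix $(w_*-\nu)_+$ lies in $\mathcal W_p$, is within $\nu$ of $w_*$ in operator norm, and has squared Frobenius norm at most $\nu^{2-\bar p}$.

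Apply Lemma 3 on $\mathcal W_p$, using all $n$ examples and $\mu=\nu^{\bar p-1}$. The minimizer is PSD and has excess risk at most $5\nu+64/(\mu n)$. Choosing $\nu=n^{-1/\bar p}$ proves the non-private bound.

For privacy, add independent $\mathcal N(0,\sigma^2)$ noise to all entries, with $\sigma=8\sqrt{2L}/(\mu n\epsilon)$, and symmetrize. This is private by Lemmas 1 and 3, and it increases the expected risk by at most $4\sigma$. Choose $\nu=(\sqrt L/(n\epsilon))^{1/\bar p}$, or output $0$ if this exceeds $1$. The excess risk is at most $C\nu$.

*Lower bounds.* Let $b$ be uniform on $\{0,1\}^r$. Apply Lemma 6 with $\zeta=0$ and $(u,t)=(u_i,h_{w'}(u_i))$, where $i$ is uniform on $[r]$ and:

- if $p\ge2$, then $u_i=e_i$ and $w'=r^{-1/p}\operatorname{diag}(b)/8$;
- if $p<2$, then $u_i=(e_i+e_{r+1})/\sqrt2$ and $w'=gg^\top/16$, where $g=e_{r+1}+b/\sqrt r$.

In both cases $w'$ is admissible and $\mathcal D(w')=0$. The target $t_i=h_{w'}(u_i)$ depends only on $b_i$, and its two possible values differ by at least $\eta=r^{-\gamma_0(p)}/16$. By Lemma 6, every symmetric $w$ has excess risk at least $(c_0/r)\sum_i|h_w(u_i)-t_i|$.

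The samples for $b_i=0$ and $b_i=1$, with the other bits fixed, can be coupled to differ in $n/(32r)$ records on average. Changing one record moves the output law of a private algorithm by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Take $r=\lceil n\epsilon\rceil$ in the private case and $r=n$ in the non-private case. In either case, the two output laws are within total variation distance $1/10$.

The two-point inequality now gives $\mathbb E|h_{\mathcal A(S)}(u_i)-t_i|\ge(1-1/10)\eta/2$. Averaging over $i$ proves both lower bounds. ∎

### A.2 Outputs Confined to the Comparator Class

**Proposition A.1.** *If $d\ge C(n\epsilon)^2$, every $(\epsilon,\delta)$-DP algorithm with output in $\mathcal W_p$ has excess risk at least $c$ for some $P$.*

*Proof.* Use the construction of Section 3.2 with $r=1250^2$ and $k=\max\{300r^{3/2},\lceil n\epsilon\rceil^2\}$. Step 1 and the first inequality in (10) remain valid.

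Since $\|w\|\le1$, we now have $\|Z\|_F^2\le r/\lambda$. Suppose that $\mathbb E\mathcal E\le1/32$, and let $F$ be $\lambda\sqrt kZ$ with its entries clipped to $[-1,1]$. As in Step 3,
$$\mathbb E\langle F,\Theta\rangle\ge\frac{\lambda rk}2-\frac{\lambda rk}4\ge\frac{k}{20000}.$$
Lemma 7 bounds the left side by $n\epsilon\sqrt k/80000+k/40000\le3k/80000$, a contradiction. Hence the excess risk averaged over $\Theta$ is at least $c_0a(1/32-1/50)$. This is bounded below by an absolute constant because $a\ge r^{-3/2}/5000$. ∎
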